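# Target Control Energy of Undirected Networks with Self-Loops and Random Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the energy needed to steer a set of target states of a linear network with a symmetric state matrix, over a time interval inversely proportional to the maximum degree. We assume that every state has a self-loop, that every target is reachable from an input, and that the weights are independent, bounded random variables with bounded densities. Let $\tau$ be the number of steps needed to evacuate one token from each target through the inputs. For all weights, the logarithm of the worst-case energy is at least of order $\tau\log\tau$, less a term logarithmic in the degree. Our main result is a converse. If each target can be assigned its own non-target neighbor, then with high probability the logarithm of the energy is at most $\tau^2$ times a polylogarithmic factor. This bound does not depend on the size of the network. It becomes nearly linear in $\tau$ when the targets have short routes to the inputs with polylogarithmic congestion. For other target sets, we prove the same bound multiplied by one plus a matching deficiency.

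## I. Introduction

Structural controllability asks whether a network is controllable for almost all values of its weights [2]. For undirected networks, this was characterized by Menara, Bassett and Pasqualetti [3]. Li, Chen, Pequito, Pappas and Preciado [1] treated the case in which only a set of targets must be steered [4]. They proved that reachability and Hall's condition on the targets are necessary and sufficient.

These conditions do not tell us whether control is affordable. When every state has a self-loop, as is common in physical models [5], Hall's condition is automatic. A single input then controls every connected network, but the energy can be exponential in the number of states [7], [8]. Restricting attention to targets is one way to lower this cost [10]. It is therefore natural to ask how far the graph determines the energy of target control.

Most rigorous results on this question are lower bounds. Pasqualetti, Zampieri and Bullo [7] and Olshevsky [8] bound the full-state energy from below using the spectrum and the number of inputs. The upper bound in [7] concerns partitioned networks with actuated boundary nodes, and it depends on the energies of the parts. Scaling laws in terms of the horizon, control chains, distances and the number of targets appear in [6], [9]–[11]. They rest on approximations, model graphs or experiments.

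The closest upper bounds come from the theory of random block Krylov matrices, developed by Peng and Vempala [12], Nie [13], and Chen, Epperly, Meyer, Musco and Rao [14]. Those results treat the full state and use an input matrix that is dense or has a random support. Here the supports are prescribed, and the targets may be a vanishing fraction of the network. We know of no earlier upper bound in this setting.

We make three contributions, all for undirected networks with self-loops, reachable targets, and independent weights of bounded size and density.

First, we bound the least singular value of the target controllability matrix. A small-ball estimate for one determinant gives an exponent proportional to the number of targets. We replace that number by the congestion of a routing, times one plus a matching deficiency.

Second, when the deficiency is zero, we show that the logarithm of the energy lies between the evacuation time and its square, up to logarithmic terms. With polynomially bounded degrees and densities, a maximum-flow computation therefore tells us whether the energy is quasi-polynomial in the number of targets.

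Third, when each target has its own non-target state neighbor, we give an input selection algorithm with an energy guarantee. It uses only the graph. Input selection without an energy constraint was proposed as future work in [1].

Section II fixes notation, and Section III states the problem. Section IV contains the results, Section V gives examples, and Section VI lists what remains open. Proofs are collected in the Appendix.

## II. Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $e_v$ for a coordinate vector, and $\log$ for the natural logarithm. The letter $C$ denotes an absolute constant that may change from line to line. A vector of power series in $z$, taken modulo $z^L$, is identified with its vector of coefficients.

A *structural pair* $(\bar A,\bar B)$ specifies which entries of $A$ and $B$ are free parameters, called *weights*. All other entries are zero. As in [1], $\bar A$ is *symmetrically structured* if $A_{vw}$ and $A_{wv}$ are the same weight.

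Let $\mathcal X$ be the set of $n$ states and $\mathcal U$ the set of inputs. For a state $v$, let $\mathcal N(v)\subseteq\mathcal X\cup\mathcal U$ index the weights in row $v$ of $[A,B]$. We denote these weights by $a_{vw}$, for $w\in\mathcal N(v)$. We put $\mathcal N(\mathcal S)=\bigcup_{v\in\mathcal S}\mathcal N(v)$.

The integer $\Delta$ bounds the number of weights in each row of $[A,B]$ and in each column of $B$. If all weights lie in $[-1,1]$, then $\|A\|,\|B\|\le\Delta$.

A *path* of length $l$ is a sequence of distinct vertices $v_0,\dots,v_l$ with $v_{i+1}\in\mathcal N(v_i)$. Thus paths run from states toward inputs, and only the last vertex can be an input.

## III. Problem Statements

Consider the system
$$\dot x=Ax+Bu,\qquad x(0)=0,$$
with a target set $\mathcal T\subseteq\mathcal X$ of size $p\ge1$. Let $C_{\mathcal T}$ select the target coordinates, and put
$$Q_j(A,B)=C_{\mathcal T}[B,AB,\dots,A^{j-1}B].$$

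**Assumption 1.** The matrix $\bar A$ is symmetrically structured, all its diagonal entries are free, and every target has a path to an input.

By [1, Theorem 2], such a pair is structurally target controllable.

**Assumption 2.** The weights are independent random variables in $[-1,1]$ with densities at most $\phi$, where $\phi\ge1$.

The distributions may differ from weight to weight. The assumption therefore covers arbitrary nominal weights with uniform errors of width $1/\phi$, as in smoothed analysis [15].

**Definition 1 (Target control energy).** For a horizon $t_f>0$, let
$$E_{\mathcal T}(t_f)=\Big[\lambda_{\min}\Big(\int_0^{t_f}C_{\mathcal T}e^{As}BB^\top e^{As}C_{\mathcal T}^\top\,ds\Big)\Big]^{-1}.$$

This is the least budget for $\int\|u\|^2$ that suffices to steer the targets to every unit vector. It is nonincreasing in $t_f$. We write $E_{\mathcal T}=E_{\mathcal T}(1/\Delta)$.

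**Definition 2 (Routing and evacuation time).** A *routing* assigns to each target a path to an input. Its *dilation* $D$ is the largest path length. Its *congestion* $\kappa$ is the largest number of paths containing one vertex.

The *time-expanded digraph* has an arc from $(v,i)$ to $(w,i+1)$ whenever $v\in\mathcal X$ and $w\in\mathcal N(v)$. The *evacuation time* $\tau$ is the least $j$ for which this digraph has $p$ vertex-disjoint directed paths from $\mathcal T\times\{0\}$ to $\mathcal U\times\{1,\dots,j\}$.

The evacuation time can be computed by maximum flows. Projecting the disjoint paths and removing cycles gives a routing with
$$\kappa\le\tau,\qquad D\le\tau.\tag{1}$$

**Definition 3 (Deficiency).** The *deficiency* of $\mathcal T$ is
$$\nu=\max_{\mathcal S\subseteq\mathcal T}\big(|\mathcal S|-|\mathcal N(\mathcal S)\setminus\mathcal T|\big).$$
We call $\mathcal T$ *exposed* if $\nu=0$.

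Exposure is the Hall condition of [1] with only non-target neighbors counted. It says that each target can be assigned its own non-target neighbor. For instance, it holds for every set of pairwise nonadjacent targets in a regular network.

**Problem 1.** Under Assumptions 1 and 2, bound $E_{\mathcal T}$ from above and below in terms of the graph, independently of $n$.

## IV. Main Results

We begin with the lower bound. Lemmas 1–3 then prepare the singular value estimate in Theorem 1. Theorem 2 converts that estimate into an energy bound.

**Proposition 1.** *Under Assumption 1, every realization with weights in $[-1,1]$ satisfies*
$$E_{\mathcal T}\ge\frac{((\tau-1)!)^2}{e^2\Delta}.$$
*If also $A\preceq-\alpha I$ with $\alpha>0$, then $E_{\mathcal T}(t_f)\ge\alpha\Delta^{-2}e^{\alpha(\tau-1)/\Delta}$ for every $t_f$.*

This combines the linking bound of Murota and Poljak [16] with a truncation argument of the kind used in [7], [8].

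### A. Generic Properties

Suppose that Assumption 1 holds. Fix a routing with congestion $\kappa$ and dilation $D$, and put
$$\ell=\lceil\log_2p\rceil,\quad h=(\ell+3)(D+1),\quad \Lambda=\lceil6\kappa(1+\log p)\rceil,\quad k=h+3\Lambda+1.$$

By the deficiency form of Hall's theorem, there is a set $\mathcal T^\circ\subseteq\mathcal T$ of size $p-\nu$ whose members $t$ have distinct *partners* $t'\in\mathcal N(t)\setminus\mathcal T$. Let $\mathcal Y_0$ consist of the targets and those partners that are states.

**Lemma 1.** *The graph contains at most $p$ vertex-disjoint trees that cover $\mathcal Y_0$. Each tree contains exactly one input, its root. Each has depth at most $h$, contains at most $\Lambda$ vertices of $\mathcal Y_0$, and has all its non-root leaves in $\mathcal Y_0$.*

In proving upper bounds, we keep only the inputs that are roots or partners. There are at most $2p$ of them. Discarding inputs can only decrease the singular values of $Q_j$ and increase the energy.

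For a state $v$, define
$$g_v(z)=B^\top(I-zA)^{-1}e_v.$$
Modulo $z^j$, the series $g_t$ with $t\in\mathcal T$ are the columns of $Q_j^\top$. The next lemma shows that they stay independent when delayed copies are added.

**Lemma 2.** *For some realization, the vectors $g_t$ $(t\in\mathcal T^\circ)$ and $zg_t$ $(t\in\mathcal T)$ are linearly independent modulo $z^k$.*

We also need two elementary estimates. The first is a small-ball inequality in the spirit of Carbery and Wright [20], with an exponent set by the degree in each variable.

**Lemma 3.** *Let $q$ be a real polynomial of degree at most $N$ in independent real random variables with densities at most $\psi$, where $\psi\ge1$.*

1. *If $q\ne0$ has integer coefficients and degree at most $a\ge1$ in each variable, then $\Pr\big(|q|\le(5\psi)^{-2N}\lambda^{2a}\big)\le\lambda$ for all $\lambda>0$.*
2. *For each variable $\theta$ and each $K>0$, we have $\Pr\big(|\partial_\theta q|>K|q|\big)\le2\psi N^2/K$.*

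### B. Conditioning of the Target Controllability Matrix

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, and let $0<\delta<1$. With $\ell,\Lambda,k$ as above, put*
$$\Theta=\frac{16pk\Delta\phi}{\delta},\qquad L=\lceil66(1+\nu)\Lambda k\log\Theta\rceil,\qquad r=\frac1{\Delta\Theta^{30}}.$$
*With probability at least $1-\delta$, the $p$-th singular value of $Q_L(rA,rB)$ is at least $e^{-16(\ell+2)L}$. The same bound then holds for $Q_L(A,B)$.*

**Remark 1.** Lemmas 2 and 3 show that few singular values are tiny. The difficulty is to exclude a single one.

Suppose that a near-null vector $c$ exists at a typical realization, and let $y=(I-zA)^{-1}c$. Varying the self-loop at a target $t$ shows that $zg_ty_t$ is nearly in the column space of $Q_L^\top$. Rescaling all links at $t$ preserves symmetry and shows the same for $g_ty_t$. Comparing the two facts gives a near-relation between the columns and their delayed copies. We obtain such a relation for each of many targets, which contradicts the determinant bound supplied by Lemma 2.

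This use of two variations that differ by a factor $z$ is modeled on the Grauert–Mülich argument for vector bundles on lines [17].

### C. Target Control Energy

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold. Let $\mathcal T$ have deficiency $\nu$ and a routing with congestion $\kappa$ and dilation $D$. For $0<\delta<1$, with probability at least $1-\delta$,*
$$\log E_{\mathcal T}\le C(1+\nu)\,\kappa(\kappa+D)\,\log^3(2p)\,\log\frac{2pD\Delta\phi}{\delta}.$$

The bound holds for every horizon $t_f\ge1/\Delta$ by monotonicity. It does not involve $n$. Combining it with (1) and Proposition 1 gives a two-sided answer to Problem 1.

**Corollary 1.** *Suppose that Assumptions 1 and 2 hold and that $\mathcal T$ is exposed. With probability at least $1-\delta$,*
$$2\log((\tau-1)!)-\log(e^2\Delta)\ \le\ \log E_{\mathcal T}\ \le\ C\tau^2\log^4\frac{2p\tau\Delta\phi}{\delta}.$$
*If some routing has $\kappa\le K$ and $D\le K\tau$, the upper bound can be replaced by $CK^2\tau\log^4(2pK\tau\Delta\phi/\delta)$.*

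Consider a family satisfying these hypotheses, with $\Delta$ and $\phi$ polynomial in $p$. If $\tau$ is polylogarithmic in $p$, then $E_{\mathcal T}$ is quasi-polynomial in $p$ with high probability. Otherwise, no choice of weights in $[-1,1]$ makes it quasi-polynomial.

Next, regard the columns of $\bar B$ as candidate inputs.

**Corollary 2.** *Suppose that Assumptions 1 and 2 hold and that each target has its own non-target state neighbor. Given $E_0\ge1$, let $k_0$ be the largest integer with $((k_0-1)!)^2\le e^2\Delta E_0$. Suppose that some $m_0$ candidates achieve $E_{\mathcal T}\le E_0$ for some weights in $[-1,1]$.*

*Then a deterministic polynomial-time algorithm, using only the graph, $\mathcal T$ and $k_0$, selects at most $m_0(1+\log p)$ candidates for which, with probability at least $1-\delta$,*
$$\log E_{\mathcal T}\le Ck_0^2\log^4(2pk_0\Delta\phi/\delta).$$

## V. Illustrative Examples

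All states below have self-loops. In the first two examples, $\phi$ and $\delta$ are fixed.

**Distance.** Take an $a\times a$ grid with one input at each vertex of the bottom row. Let the top row be the target set. Attach any network of bounded degree to the grid, keeping $\Delta$ bounded and adding no shortcuts between grid vertices. The targets are exposed, and the columns form a routing with $\kappa=1$ and $D=\tau=a$. Hence $\log E_{\mathcal T}$ lies between constant multiples of $a\log a$ and $a\log^4a$, however large the attached network is.

**Congestion.** Take a complete binary tree with $p$ leaves and one input at its root. Attach a pendant target to each leaf. All distances are $O(\log p)$, but $\tau\ge p$. Thus $\log E_{\mathcal T}$ is at least of order $p\log p$, so distance alone does not determine the energy. With equal weights, the symmetries of the tree make the energy infinite. An upper bound must therefore exclude some weights.

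**Logarithmic factors cannot all be removed.** Let $d$ be large and $b=d^4$. Index the inputs by the $p$ nodes of a complete $b$-ary tree of depth $d$. For each node $u$, create one target. Link it to input $u$ with a weight in $[0,1/p]$, and to the parent of $u$, if there is one, with a weight in $[1/2,1]$. There are no links between states. Then $\tau=1$ and $\nu=0$.

For the children of each node, draw the self-loops from intervals of length $1/p$ in $[-1,1]$ containing the $b$ Fekete points of $[-1,1]$. We may take $\phi=p$. The Lagrange polynomials of the Fekete points are bounded by $1$. By Markov's inequality, those of the perturbed points are bounded by $2b$.

Define $c$ from the root downward, starting with the value $1$. At each internal node $u$, choose the values on its children so that coordinate $u$ of $B^\top e^{As}c$ is a multiple of the interpolation error of $\lambda\mapsto e^{\lambda s}$. The entries of $c$ shrink by a factor of at most $4b/p$ at each level. For $s\le1$, internal coordinates of $B^\top e^{As}c$ are at most $e2^b/b!$, and leaf coordinates are at most $(4b/p)^d$. Hence $E_{\mathcal T}\ge p^d$ for large $d$. The energy is superpolynomial although $\tau=1$.

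## VI. Conclusions

For exposed targets in undirected networks with self-loops and random weights, the evacuation time determines the logarithm of the control energy up to a square and logarithmic terms. The square disappears when the targets have short routes of polylogarithmic congestion.

We do not know whether the square is ever necessary. We also do not know whether the factor $1+\nu$ can be removed. That factor makes our bound weak for dense target sets, including the full state. Finally, the proof uses the self-loops, so it does not cover all the patterns treated in [1].

## Appendix

### A. Proof of Proposition 1

Each entry of $Q_j$ is a sum of weight products over paths in the time-expanded digraph. Split each path at its first vertex in a given separating set. This factors $Q_j$ through that set. By Menger's theorem, $\operatorname{rank}Q_j$ is at most the number of disjoint paths [16]. In particular, $\tau$ is finite. Moreover, there is a unit vector $c$ supported on $\mathcal T$ with $B^\top A^jc=0$ for all $j<\tau-1$.

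For $s\le1/\Delta$, we obtain
$$\|B^\top e^{As}c\|\le\Delta\sum_{j\ge\tau-1}\frac1{j!}\le\frac{e\Delta}{(\tau-1)!}.$$
Squaring and integrating proves the first claim.

For the second claim, write $e^{As}=e^{-\Delta s}e^{(A+\Delta I)s}$ and put $\rho=1-\alpha/(2\Delta)$. By symmetry,
$$\|A+\Delta I\|\le\Delta-\alpha\le\rho(\Delta-\alpha/2).$$
The first $\tau-1$ terms of the exponential series again contribute zero. Hence $\|B^\top e^{As}c\|\le\Delta\rho^{\tau-1}e^{-\alpha s/2}$. Squaring and integrating over $[0,\infty)$ completes the proof. ∎

### B. Proof of Lemma 1

The *congestion* of a vertex under a flow is its demand plus its inflow. A flow is *confluent* if it leaves each vertex along at most one arc. We use the following result.

**Proposition 2 (Chen et al. [18]).** *Consider a digraph with $m$ sinks and nonnegative vertex demands. Suppose that some flow routes all demands to the sinks with vertex congestion at most $c$. Then some confluent flow does so with vertex congestion at most $c(1+\log m)$.*

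We first find a flow whose support has no long path. Give each vertex of $\mathcal Y_0$ unit demand. Take as sinks the at most $p$ inputs used by the routing.

Since the network is undirected, a state partner $t'$ can move to $t$ and then follow the path of $t$. After removing cycles, we have *reference paths* from all vertices of $\mathcal Y_0$. They have length at most $D'=D+1$ and congestion at most $\kappa'=3\kappa$.

Among fractional path flows with congestion at most $2\kappa'$, choose one of least total length. Linear programming duality gives tolls $q_v\ge0$ with two properties. Positive tolls occur only at saturated vertices. Every used path has minimum cost among paths from its source, where cost is length plus total toll.

Let $\pi(v)$ be the least cost of a path from $v$ to a sink, including the toll $q_v$. At a sink, $\pi(v)=q_v$. Along any arc from $v$ to $w$,
$$\pi(v)-q_v\le\pi(w)+1,\tag{2}$$
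with equality on used arcs. Put $I_v=(\pi(v)-q_v,\pi(v)]$. For $\lambda\ge0$, define
$$\Phi(\lambda)=\sum_{t\in\mathcal Y_0}(\pi(t)-\lambda)_+,\qquad \Psi(\lambda)=\sum_v\big|I_v\cap(\lambda,\infty)\big|.$$

On a used path from $t$, the intervals $I_v$ are disjoint and lie in $(0,\pi(t)]$. Summing over the flow gives $2\kappa'\Psi(\lambda)\le\Phi(\lambda)$.

On the reference path from $t$, inequality (2) shows that the intervals cover $(0,\pi(t)]$ except for a set of measure at most $D'$. Summing over these paths gives $\Phi(\lambda+D')\le\kappa'\Psi(\lambda)$. Therefore
$$\Phi(\lambda+D')\le\Phi(\lambda)/2.$$

Since $\Phi(0)\le\Phi(D')+2pD'$, we have $\Phi(0)\le4pD'$. It follows that $\Phi((\ell+2)D')\le D'$. Hence $\pi(t)\le h$ for every $t\in\mathcal Y_0$.

The potential $\pi$ decreases by at least one along each used arc. The support of the flow is therefore acyclic, and its paths have length at most $h$. Apply Proposition 2 to this support. The resulting confluent flow forms the required trees, and each tree carries at most $2\kappa'(1+\log p)\le\Lambda$ units. ∎

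### C. Proof of Lemma 2

For an input $u$, define the symbol $zg_u$ to mean $e_u$. The identity $B^\top(I-zA)^{-1}(I-zA)=B^\top$ gives
$$g_t=\sum_{w\in\mathcal N(t)}a_{tw}\,zg_w.\tag{3}$$

Consider the linear space of realizations supported on the self-loops, the tree links and the links $tt'$. Let $\mathcal Y$ consist of the targets and their neighbors along these links.

Each tree contains at most $3\Lambda$ states of $\mathcal Y$. At most $\Lambda$ of them lie in $\mathcal Y_0$, and at most $\Lambda$ are parents of targets. At most $\Lambda$ are children of targets, because mapping such a child to a nearest vertex of $\mathcal Y_0$ in its subtree is injective.

By (3), it suffices to find a realization in this space with both of the following properties:

- **(a)** The vectors $zg_w$, $w\in\mathcal Y$, are independent modulo $z^k$.
- **(b)** The matrix $(a_{tw})$ with $t\in\mathcal T^\circ$ and $w\in\mathcal Y\setminus\mathcal T$ has full row rank.

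Each property is the nonvanishing of some minor, so it is enough to satisfy them separately. Property (b) holds when only the links $tt'$ are nonzero.

For (a), give all tree links weight $\varepsilon$ and all other links weight zero. Let the self-loops $d_v$ be distinct and nonzero on the states of $\mathcal Y$, and zero elsewhere. The vectors $zg_u$ for inputs are independent constants, while those for states have no constant term. Different trees use different input coordinates. It therefore suffices to show that, within one tree, the $g_w$ for states $w\in\mathcal Y$ are independent modulo $z^{k-1}$.

Let $w$ have depth $h_w$ in the tree with root $u$. As $\varepsilon\to0$, coefficient by coefficient,
$$\varepsilon^{-h_w}g_w\longrightarrow z^{h_w-1}\prod_v(1-d_vz)^{-1}e_u,$$
where $v$ ranges over the states on the path from $w$ to $u$.

In a nontrivial combination of these limits, choose a deepest $w$ with a nonzero coefficient. Its term is the only one with a pole at $1/d_w$, so the combination is nonzero. Over the common denominator, its numerator has degree less than $h+3\Lambda=k-1$. It is therefore nonzero modulo $z^{k-1}$. Thus the limits are independent, and (a) holds for small $\varepsilon\ne0$. ∎

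### D. Proof of Lemma 3

For each variable $\theta$ and each $\omega\in\mathbb C$, we have $\mathbb E|\theta-\omega|^{-1/2}\le1+4\psi\le5\psi$.

Suppose that $q$ has degree $j\le a$ in $\theta$, with leading coefficient $q_1$. Condition on the other variables and factor $q$ over $\mathbb C$. Hölder's inequality gives
$$\mathbb E|q|^{-1/(2a)}\le(5\psi)^{j/a}\,\mathbb E|q_1|^{-1/(2a)}.$$
The polynomial $q_1$ is nonzero, has integer coefficients and has degree at most $N-j$. Induction on the number of variables gives $\mathbb E|q|^{-1/(2a)}\le(5\psi)^{N/a}$. Markov's inequality proves part 1.

For part 2, again condition on the other variables. If $|\partial_\theta q|>K|q|$, then $q$ is not identically zero in $\theta$, and $\theta$ lies within $N/K$ of one of its at most $N$ roots. This has probability at most $2\psi N^2/K$. ∎

### E. Proof of Theorem 1

The claim for $Q_L(A,B)$ follows from the claim for $Q_L(rA,rB)$, since $r\le1$. Throughout this proof, $A$ and $B$ denote the scaled matrices $rA$ and $rB$.

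Put $R=\Theta^{30}$ and $K=\Theta^{46}$. Then $\|A\|,\|B\|\le1/R$. The scaled weights have densities at most $\psi=\phi\Delta R$, and $5\psi\le\Theta^{31}$. The definitions also give
$$66k\log\Theta\le L\le\Theta^3.\tag{4}$$

Let $M=Q_L(A,B)^\top$, so that $\|M\|\le2/R$. For $\mathcal S\subseteq\mathcal T$, let $M_{\mathcal S}$ consist of the columns indexed by $\mathcal S$. Define
$$\widehat M_{\mathcal S}=[\,M_{\mathcal S\cap\mathcal T^\circ},\ zM_{\mathcal S}\,],$$
where multiplication by $z$ is taken modulo $z^L$. This multiplication is a contraction, so $\|\widehat M_{\mathcal S}\|\le1$.

**Step 1: three events.**

*(E1) For every nonempty $\mathcal S\subseteq\mathcal T$, the product of the singular values of $\widehat M_{\mathcal S}$ is at least $\Theta^{-128k|\mathcal S|}$.*

By Lemma 2, some minor that uses all columns and only coefficients of order below $k$ is a nonzero integer polynomial in the weights. Its degree is at most $2k|\mathcal S|$.

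Its degree in each weight is at most $2k$. To see this, let $Z$ be the $k\times k$ shift matrix. The rows in question form the matrix $(I_k\otimes B^\top)(I-Z\otimes A)^{-1}P$, where $P$ is a constant selection matrix. Since $\det(I-Z\otimes A)=1$, Schur's formula expresses the minor, up to sign, as a bordered determinant. Each weight occupies at most $2k$ entries of that determinant.

Apply Lemma 3(1) with $\lambda=\Theta^{-|\mathcal S|}$, and then the Cauchy–Binet formula. A union bound shows that (E1) fails with probability at most $\sum_{j\ge1}(p/\Theta)^j\le\delta/8$.

For the second event, call $\mathcal I\subseteq\mathcal T$ *separated* if its members lie in distinct trees. Let $G_{\mathcal I}(z)$ be the square matrix with columns $g_t(z)$, $t\in\mathcal I$, restricted to the roots of those trees. These series are not truncated. Let $q_{\mathcal I}$ be the first coefficient of $\det G_{\mathcal I}(z)$ that is not identically zero in the weights.

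*(E2) For every nonempty separated $\mathcal I$, we have $|q_{\mathcal I}|\ge\Theta^{-66h|\mathcal I|}$.*

When only tree links are nonzero, $G_{\mathcal I}$ is diagonal, and its determinant vanishes to order at most $(h-1)|\mathcal I|$. In general, the coefficient of $z^j$ in the determinant is homogeneous of degree $j+|\mathcal I|$. Thus $q_{\mathcal I}$ exists and has degree at most $h|\mathcal I|$.

The polynomial $q_{\mathcal I}$ is also the first nonzero coefficient of $\det(I-zA)\det G_{\mathcal I}(z)$. Up to sign, this product is a bordered determinant in which each weight occurs at most twice. Lemma 3(1), with $a=2$ and $\lambda=\Theta^{-|\mathcal I|}$, shows that (E2) fails with probability at most $\delta/8$.

For the third event, put $c^{(t)}=\operatorname{adj}(M^\top M)e_t$ for $t\in\mathcal T$.

*(E3) Let $q$ be any entry of any $c^{(t)}$ or $Mc^{(t)}$. Let $\theta$ be any weight in a target row of $[A,B]$. Then $|\partial_\theta q|\le K|q|$.*

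There are at most $3p^3\Delta L\le\Theta^6$ such pairs $(q,\theta)$. Each $q$ has degree at most $2pL\le\Theta^4$. By Lemma 3(2), (E3) fails with probability at most $\Theta^{-1}\le\delta/16$.

Fix a realization satisfying all three events. By (E1), $M$ has full column rank. Suppose, for a contradiction, that its least singular value $\sigma$ is less than $e^{-16(\ell+2)L}$.

**Step 2: a near-null vector and its effective support.**

Choose $t$ with $[(M^\top M)^{-1}]_{tt}\ge1/(p\sigma^2)$. The vector $w=(M^\top M)^{-1}e_t$ satisfies $\|Mw\|^2=w_t$ and $\|w\|_\infty\ge w_t$.

Let $c$ be the polynomial vector $c^{(t)}$ multiplied by a constant, chosen so that $\|c\|_\infty=1$ at the fixed realization. Then
$$\|Mc\|\le\sqrt p\,\sigma\le e^{-16(\ell+1)L}.$$

The sets $\mathcal S_i=\{t:|c_t|\ge e^{-16iL}\}$ are nonempty and increasing. Since $2^{\ell+1}>p$, some $0\le i\le\ell$ satisfies $|\mathcal S_{i+1}|\le2|\mathcal S_i|$. Put $\mathcal S=\mathcal S_{i+1}$ and $\vartheta=e^{-16iL}$. We have
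$$\|Mc\|\le\vartheta e^{-16L},\qquad |c_t|<\vartheta e^{-16L}\quad(t\notin\mathcal S).\tag{5}$$

For each weight $\theta$ covered by (E3), write
$$(\partial_\theta M)c=\partial_\theta(Mc)-M\partial_\theta c.$$
By (E3) and (5), the first term has norm at most $K\vartheta e^{-16L}$. Each entry of $\partial_\theta c$ outside $\mathcal S$ obeys the same bound. Since $\sqrt p\,\|M\|\le1$,
$$\operatorname{dist}\big((\partial_\theta M)c,\ \operatorname{range}M_{\mathcal S}\big)\le2K\vartheta e^{-16L}.\tag{6}$$

**Step 3: two variations at each target.**

From now on, $c$ denotes its value at the fixed realization, extended by zero to $\mathcal X$. Put $y=(I-zA)^{-1}c$. For $t\in\mathcal S$, let $\zeta_t=g_ty_t$ modulo $z^L$. Differentiating with respect to the self-loop at $t$ gives
$$(\partial_{a_{tt}}M)c=z\zeta_t.$$

Next, let $H=I+\varepsilon e_te_t^\top$. The pair $(HAH,HB)$ is a realization of the same symmetric pattern, and
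$$B^\top H(I-zHAH)^{-1}c=B^\top(H^{-2}-zA)^{-1}H^{-1}c.$$
Differentiating both sides at $\varepsilon=0$ gives
$$2a_{tt}(\partial_{a_{tt}}M)c+\sum_{w\in\mathcal N(t)\setminus\{t\}}a_{tw}(\partial_{a_{tw}}M)c=2\zeta_t-c_tg_t.$$

The coefficients on the left have absolute sum at most $(\Delta+1)r\le1$. Also, $g_t$ is a column of $M_{\mathcal S}$. By (6), there are vectors $\alpha_t,\beta_t\in\mathbb R^{\mathcal S}$ such that
$$\|\zeta_t-M_{\mathcal S}\alpha_t\|\le2K\vartheta e^{-16L},\qquad \|z\zeta_t-M_{\mathcal S}\beta_t\|\le2K\vartheta e^{-16L}.\tag{7}$$

**Step 4: many of the $\zeta_t$ are quantitatively independent.**

Form a separated set $\mathcal I\subseteq\mathcal S_i$ by choosing one target from each tree that meets $\mathcal S_i$. By Lemma 1,
$$|\mathcal I|\ge|\mathcal S_i|/\Lambda\ge|\mathcal S|/(2\Lambda).\tag{8}$$

For $t\in\mathcal I$, let $\hat y_t$ be the truncation of $y_t$ to degree below $L$. Define
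$$\mu_t=2^L\exp\Big(\frac1{2\pi}\int_{|z|=1}\log|\hat y_t(z)|\,|dz|\Big).$$
Jensen's formula gives $\mu_t\ge|\hat y_t(0)|=|c_t|\ge\vartheta$. It also gives $|\hat y_t|\le\mu_t$ on the unit circle, because $|z-\omega|\le2\max(1,|\omega|)$ there for each root $\omega$.

Thus the matrix $F(z)=G_{\mathcal I}(z)\operatorname{diag}(\hat y_t(z)/\mu_t)$ has norm at most one on the unit circle. By Jensen's formula, (E2) and (4), the mean of $\log|\det F|$ on that circle is at least
$$\log|q_{\mathcal I}|-L|\mathcal I|\log2\ge-2L|\mathcal I|.$$

Choose $z_0$ on the circle with $|\det F(z_0)|\ge e^{-2L|\mathcal I|}$. At least half of the singular values of $F(z_0)$ are at least $e^{-4L}$. Hence there is a subspace $\Xi\subseteq\mathbb C^{\mathcal I}$ of dimension at least $|\mathcal I|/2$ on which
$$\|F(z_0)\xi\|\ge e^{-4L}\|\xi\|.\tag{9}$$

Put $\zeta(\xi)=\sum_{t\in\mathcal I}\xi_t\zeta_t/\mu_t$, and define $\alpha(\xi)$ and $\beta(\xi)$ in the same way. By (4), $2\sqrt pK\le e^L$. Since $\mu_t\ge\vartheta$, inequality (7) yields
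$$\|\zeta(\xi)-M_{\mathcal S}\alpha(\xi)\|\le e^{-15L}\|\xi\|,\qquad\|z\zeta(\xi)-M_{\mathcal S}\beta(\xi)\|\le e^{-15L}\|\xi\|.\tag{10}$$

The coefficient of $z^j$ in $g_t\hat y_t$ has norm at most $(j+1)\sqrt p\,R^{-j-1}$. Its terms of order at least $L$ therefore contribute at most $(2/R)^L$ at $z_0$. Consequently, $F(z_0)\xi$ differs from the corresponding coordinates of $\zeta(\xi)(z_0)$ by at most
$$\sqrt p\,(2/R)^Le^{16\ell L}\|\xi\|\le e^{-15L}\|\xi\|.$$
Here we used $\log(R/2)\ge16\ell+16$, which follows from $\Theta\ge16p$.

Evaluation at $z_0$ has norm at most $\sqrt L$. By (9), we get $\|\zeta(\xi)\|\ge e^{-4L}\|\xi\|/(2\sqrt L)$ for $\xi\in\Xi$. Together with (10) and $\|M_{\mathcal S}\|\le1$, this gives
$$\|\alpha(\xi)\|\ge e^{-5L}\|\xi\|\qquad(\xi\in\Xi).\tag{11}$$

**Step 5: too many small singular values.**

By (10),
$$\|zM_{\mathcal S}\alpha(\xi)-M_{\mathcal S}\beta(\xi)\|\le2e^{-15L}\|\xi\|.$$
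Restrict to those $\xi\in\Xi$ for which $\beta(\xi)$ vanishes outside $\mathcal T^\circ$. This imposes at most $\nu$ linear conditions. By (11), the vectors $(-\beta(\xi),\alpha(\xi))$ then form a space of dimension at least $|\mathcal I|/2-\nu$. On this space, $\widehat M_{\mathcal S}$ has norm at most $2e^{-10L}\le e^{-9L}$.

There is also at least one singular value this small in every case. Indeed, the vector $(0,c_{\mathcal S})$ has norm at least one, and by (5) its image has norm at most $2e^{-16L}$.

By the min–max principle and (8), the number of singular values of $\widehat M_{\mathcal S}$ that are at most $e^{-9L}$ is at least
$$\max\Big\{1,\frac{|\mathcal I|}2-\nu\Big\}\ge\frac{|\mathcal I|}{2(1+\nu)}\ge\frac{|\mathcal S|}{4(1+\nu)\Lambda}.$$
The other singular values are at most one. The product of all of them is therefore at most
$$\exp\Big(-\frac{9L|\mathcal S|}{4(1+\nu)\Lambda}\Big)\le\Theta^{-148k|\mathcal S|}.$$
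This contradicts (E1). ∎

### F. Proof of Theorem 2

Here $A$ and $B$ are the unscaled matrices, $M=Q_L(rA,rB)^\top$, and $R=\Theta^{30}$. Assume the conclusion of Theorem 1. For a unit vector $c$ supported on $\mathcal T$, put
$$f(s)=\Delta^{-1}B^\top e^{sA/\Delta}c,\qquad0\le s\le1.$$
The coefficient of $z^j$ in $Mc$ is $R^{-j-1}f^{(j)}(0)$.

Let $N=16(\ell+3)L$, and let $P$ be the Taylor polynomial of $f$ of degree below $N$. On $[0,1]$, we have $\|f-P\|_\infty\le e/N!\le e^{-N}$. Expansion in Legendre polynomials gives $\|P\|_\infty\le N\|P\|_{L^2}$. Markov's inequality for polynomials then gives
$$\|f^{(j)}(0)\|\le(2N^2)^jN\|P\|_{L^2}\qquad(j<N).$$

By (4), $N\le\Theta^5$, so $2N^2\le R/2$. Summing over $j<L$, we obtain
$$e^{-16(\ell+2)L}\le\|Mc\|\le\frac{2N}R\|P\|_{L^2}\le\|f\|_{L^2}+e^{-N}.$$
Hence $\|f\|_{L^2}\ge e^{-N}$, and
$$\int_0^{1/\Delta}\|B^\top e^{As}c\|^2ds=\Delta\|f\|_{L^2}^2\ge e^{-2N}.$$

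It follows that $\log E_{\mathcal T}\le32(\ell+3)L$. Finally, $\Lambda\le C\kappa\log(2p)$ and $k\le C(\kappa+D)\log(2p)$. Since $\kappa\le p$, we also have $\log\Theta\le C\log(2pD\Delta\phi/\delta)$. Substituting these bounds into $L$ proves the theorem. ∎

### G. Proof of Corollary 2

For a set $\mathcal J$ of candidates, let $\rho(\mathcal J)$ be the largest number of disjoint paths from $\mathcal T\times\{0\}$ to $\mathcal J\times\{1,\dots,k_0\}$ in the time-expanded digraph. This is the rank of $\mathcal J\times\{1,\dots,k_0\}$ in a gammoid. Hence $\rho$ is integer-valued, monotone, submodular and at most $p$. It can be evaluated by a maximum flow.

By Proposition 1, some set of $m_0$ candidates has $\rho=p$. Wolsey's theorem [19] states that greedy selection attains the maximum of such a function using at most $1+\log p$ times the optimal number of elements.

The selected inputs therefore have evacuation time at most $k_0$. The targets remain exposed because their assigned neighbors are states. Corollary 1 now gives the energy bound. ∎
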